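# Identification and Estimation of Finite Mixtures of Multinomial Logit Models with More Demand Shocks than Products

Claude

*Autonomous unpublished manuscript*

**Abstract**

Demand estimation from market-level data normally allows one unobserved demand shock per product, so that shares can be inverted. We study logit mixtures in which each market draws its own type shares, choice sets, type-by-product shocks, and rate of crossover between types. With $K\ge2$ types and $J$ products there are up to $KJ+K$ demand shocks and only $J$ shares. We show that the number of types, their coefficients, and the joint distribution of all demand and cost shocks are identified from one observation per market. The number of products is fixed, the shocks may be arbitrarily dependent, and no product needs to be exclusive to a type. We assume bounded shocks, independent instruments that vary on an open set, linear marginal costs, a regular Bertrand equilibrium with known ownership, a matching of types to distinct products, and taste vectors that are linearly independent over the rationals. With full choice sets, no crossover, and a shock density bounded below on some ball, the answer is exact: identification holds if and only if $KJ+K-1\le(R+1)J$, where $R$ is the rational rank of the taste vectors. We also give a consistent estimator for known $K$ and an extension to market-specific tastes.

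**Keywords:** discrete choice, finite mixtures, multidimensional unobservables, price endogeneity.

## 1 Introduction

This paper studies finite mixtures of multinomial logit models (FMML) in which markets differ in more ways than their shares can reveal. A market may buy many electric vehicles because it has many consumers of a type that favors them, because one type rates them unusually highly there, or because more types consider them. These explanations imply different responses to a subsidy. Firms know which one applies and set prices accordingly. The researcher sees one vector of prices and shares per market.

The standard theory excludes this problem. It allows one demand shock, or one index of shocks, per product and recovers it by inverting the shares (Berry, 1994; Berry et al., 1995; Berry and Haile, 2014). Li (2025) also lets the type shares vary across markets, and shows by example that shares alone cannot then be split into type weights and type-level choices. Li obtains identification from rank-type conditions and two *pure alternatives* per type, which are products that no other type considers. In that model all types load on one shock per product, and the weights are recovered by averaging over many products within a market. The case of a type that considers every product is left open.

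We ask what can be learned without any of these devices, and make three contributions.

First, we identify the whole distribution of the market's unobserved state (Theorem 1). The state consists of the type shares, the choice sets, a shock for every type and product, the cost shocks, and a parameter that governs substitution between types. Its distribution is nonparametric with bounded support. Instruments are independent of the state, and prices come from a regular Bertrand equilibrium. Pure alternatives are replaced by two conditions: the types can be matched to distinct products, and their taste vectors satisfy no linear relation with integer coefficients. The theorem separates fixed consumer segments from nested-logit substitution, which is the question raised by Li's application to vehicles.

Second, we find the exact limit of this kind of identification in a benchmark with full choice sets, fixed segments, and continuously distributed shocks (Theorem 2). The distribution is identified if and only if the number of demand shocks is at most $(R+1)J$, where $R$ is the dimension over $\mathbb Q$ of the span of the taste vectors. Inversion, by comparison, allows $J$ shocks.

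Third, under the same conditions on instruments and pricing, we treat the random coefficients logit model in which every market has its own finite distribution of tastes (Theorem 4). The distribution of these taste distributions is identified when the state is bounded, the types' price coefficients are separated, and there are at least twice as many products as types.

The argument has three steps. Integrating the equilibrium data over the cost shifters gives the outcome of a price experiment in which each market is weighted by the determinant of its inverse pass-through matrix. Rational independence then lets us vary the price faced by each type separately. Finally, the shares and one row of slopes determine the state, and a uniqueness theorem from integral geometry shows that this suffices even though no market's slopes are observed.

Our assumptions do not nest those of Li (2025), who needs only mean independence of the instruments, uses no supply model, and lets the weights depend on prices in any way. Our proof also uses analytic continuation. It yields identification and consistency (Theorem 3), but no rate of convergence.

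The closest earlier result is that of Fox and Gandhi (2011), who identify the distribution of non-invertible analytic demand functions when that distribution has countable support. We allow continuous distributions, and Theorem 2 shows that analyticity alone is then insufficient. To our knowledge, Theorem 1 is the first result that identifies an unrestricted continuous distribution of more demand shocks than products from equilibrium market data. Dunker et al. (2022) identify a taste distribution common to all markets, and Borusyak et al. (2025) allow endogenous characteristics. Both keep an invertible index. Chen (2025) explains why exact prediction for a single market requires a restriction of that kind, so our target is the distribution of a market's counterfactuals given its data. Masten (2018) studies random coefficients in linear simultaneous equations. Latent choice sets have been identified from restrictions on how they form (Abaluck and Adams-Prassl, 2021), a second set of instruments (Agarwal and Somaini, 2022), or individual panels (Aguiar and Kashaev, 2019).

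Several ingredients are borrowed. The change of variables follows Matzkin (2008) and Berry and Haile (2018), and the weighting is related to Angrist et al. (2000). Fox et al. (2012) use analytic continuation in mixed logit models. Treating incommensurable exponentials as separate variables goes back to Bohr (1913). Kops et al. (2026) use a matching condition to identify type shares in a single population. The uniqueness theorem is a version of the support theorems of Boman and Quinto (1987) and Mazzucchelli et al. (2023). The counting device behind Theorem 2 is familiar from work on D-finite series (Lipshitz, 1988).

Section 2 describes the model. Section 3 treats identification, Section 4 estimation, and Section 5 market-specific tastes. Section 6 concludes. All proofs are in the appendix.

## 2 Setting

### 2.1 General notation

We write $[n]=\{1,\dots,n\}$ and $\mathbf 1$ for a vector of ones. Vector inequalities hold coordinatewise, and "analytic" means real analytic. We write $a\asymp b$ if $a/b$ lies between two positive constants that do not depend on the state. A smooth map *embeds* a compact set $S$ if it is injective on $S$ and its derivative is injective at every point of $S$.

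### 2.2 Model

Market $t$ has products $j\in[J]$ and an outside good $0$. Product $j$ has observed attributes $X_{jt}=(x_{jt},p_{jt})\in\mathbb R^d$, where $p_{jt}$ is the price. We allow $d=1$. Type $k\in[K]$ has taste vector $\gamma_k=(\beta_k,-\alpha_k)$ with $\alpha_k>0$. It considers the outside good and a set $J_{kt}\subseteq[J]$. Its mean utility is $X_{jt}^\top\gamma_k+\xi_{kjt}$ for $j\in J_{kt}$ and zero for the outside good, and its idiosyncratic errors are independent Type I extreme value.

Drop the subscript $t$ and put $y_{kj}=\mathbb 1\{j\in J_k\}e^{\xi_{kj}}$. The choice probabilities of type $k$ are

$$
q_{kj}=\frac{y_{kj}\tau_{kj}}{1+u_k},\quad q_{k0}=\frac1{1+u_k},\qquad\text{where }\ \tau_{kj}=e^{X_j^\top\gamma_k},\quad u_k=\sum_{j\in[J]}y_{kj}\tau_{kj}. \tag{1}
$$

The market shares are $s_j=\sigma_j$, where

$$
\sigma_j=\sum_k\Pi_kq_{kj},\qquad \Pi_k=\frac{\pi_k(1+u_k)^{\rho}}{\sum_l\pi_l(1+u_l)^{\rho}}. \tag{2}
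$$

Here $\pi$ is a probability vector and $\rho\in[0,1)$ is the *crossover rate*. When $\rho=0$, the type shares do not respond to prices. We write $\sigma=(\sigma_1,\dots,\sigma_J)$.

Marginal cost is $c_j=x_j^\top\zeta+\kappa z_j+\omega_j$, with an observed shifter $z_j$, an unobserved shock $\omega_j$, and $\kappa>0$. Firms observe all shocks, and prices satisfy the Bertrand conditions

$$
\sigma_j+\sum_{i\in[J]}\Omega_{ji}(p_i-c_i)\frac{\partial\sigma_i}{\partial p_j}=0,\qquad j\in[J]. \tag{3}
$$

The ownership matrix $\Omega\in[0,1]^{J\times J}$ is known and has unit diagonal.

The *state* of a market is $\eta=(\pi,y,\rho,\omega)$, and its distribution is $\mu$. We view $\eta$ as a Euclidean vector by omitting $\pi_K$, and we also omit $\rho$ when it is set to zero. A *structure* is $(K,\gamma,\zeta,\kappa,\mu)$. The researcher knows the distribution of $(s_t,p_t,x_t,z_t)$.

To solve (3), let $\bar q_{ki}=(1-\rho)q_{ki}+\rho\sigma_i$. Differentiating (2) gives

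$$
\frac{\partial\sigma_i}{\partial\log\tau_{kj}}=\Pi_kq_{kj}\big(\mathbb 1\{i=j\}-\bar q_{ki}\big),\qquad i=0,\dots,J. \tag{4}
$$

Let $r_{kj}=\Pi_kq_{kj}/\sigma_j$ be the fraction of buyers of $j$ who are of type $k$. Then (3) is equivalent to

$$
p=c+m,\qquad m=A^{-1}\mathbf 1,\qquad A_{ji}=\sum_kr_{kj}\alpha_k\big(\mathbb 1\{i=j\}-\Omega_{ji}\bar q_{ki}\big). \tag{5}
$$

The matrix $A$ has nonpositive off-diagonal entries and positive row sums. Hence the markup function $m$ is well defined and positive. We set

$$
w=\det\big(I-\partial m/\partial p\big), \tag{6}
$$

the determinant of the inverse pass-through matrix.

**Challenges for identification.** A market reveals $J$ shares and $J$ prices, while its state has up to $KJ+K+J$ coordinates. The shocks therefore cannot be recovered as residuals. Every price may depend on every shock, and no market is observed twice.

### 2.3 Examples

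**Example 1 (Latent segments).** Let $\rho=0$, let the choice sets be the same in all markets, and let $\xi_{kjt}=\bar\xi_{kj}+\lambda_k\xi_{jt}$. This is the utility specification of Li (2025), with an outside good open to all types. We also allow each type to have its own shocks, and the choice sets to vary across markets.

**Example 2 (Overlapping nests).** For $\rho>0$, (2) is the generalized nested logit formula of Wen and Koppelman (2001), with nest-specific coefficients and inclusive-value coefficient $\rho$. Consumers move toward a segment when its products become cheaper. The probability that $\rho=0$ is the fraction of markets without such crossover.

## 3 Identification

### 3.1 Identification assumptions

**Assumption 1** (Bounded states). *For some unknown $B$, almost surely $\pi_k\ge1/B$, $y_{kj}\in\{0\}\cup[1/B,B]$, $\rho\le1-1/B$, and $|\omega_j|\le B$. Every $J_k$ is nonempty and $\bigcup_kJ_k=[J]$.*

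**Assumption 2** (Instruments). *$(x_t,z_t)$ is independent of $\eta_t$, and its support contains a nonempty open subset of $\mathbb R^{Jd}$.*

The open set may be arbitrarily small. No completeness condition is imposed.

**Assumption 3** (Regular equilibrium). *Let $\eta$ and $(x,z)$ lie in their supports, and let $z'\ge z$. At $(x,z',\eta)$, equation (5) has exactly one solution $p$, and $w\ne0$ there.*

**Remark 3.1.** Assumption 3 holds if $\max_k\alpha_k/\min_k\alpha_k<3+2\sqrt2$ and, at marginal-cost prices, each type's probability of buying an inside good is below a positive threshold. The threshold depends only on $J$ and the price coefficients. See Appendix A.1.

**Assumption 4** (Matching). *One of the following two versions is maintained.*

*(a) $\rho=0$, and almost surely there are distinct $j_1,\dots,j_K$ with $j_k\in J_k\cup\{0\}$.*

*(b) $K\ge2$, and almost surely there are distinct $j_1,\dots,j_K$ with $j_k\in J_k$.*

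The matching is unknown and may differ across markets. Other types may also consider $j_k$. With full choice sets, (a) requires only $J\ge K-1$ and (b) only $J\ge K\ge2$.

**Definition 1.** *The rational rank $R$ is the dimension over $\mathbb Q$ of the rational span of $\gamma_1,\dots,\gamma_K$.*

**Assumption 5** (Rational independence). *$R=K$.*

Assumption 5 holds whenever the taste vectors are linearly independent. For any $K$ and $d$, it holds for Lebesgue-almost every $\gamma$. Types may share a price coefficient if their other coefficients supply the independence.

### 3.2 Identification of the parameters

**Theorem 1.** *Suppose two structures satisfy Assumptions 1–5, with the same version of Assumption 4, and generate the same distribution of $(s_t,p_t,x_t,z_t)$. Then they have the same $K$, $\gamma$, $\zeta$, $\kappa$, and $\mu$, up to a relabeling of the types. Assumption 5 can be dropped for one of the structures if it has no more types than the other.*

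The proof is in Appendix A. It first shows that the data determine

$$
\int\phi(\sigma,m+\omega)\,w\,d\mu \tag{7}
$$

for every polynomial $\phi$ and every $X$. The weight $w$ is unobserved, but given the coefficients it is a known function of the state, so (7) is linear in $\mu$. The proof then identifies the coefficients and extends (7) to all positive matrices $\tau$, including those that no $X$ generates. At one such matrix, the shares and the slopes of the outside share determine the demand state. Lemma E.2 then recovers $\mu$.

Theorem 1 identifies the joint distribution of $(\eta_t,s_t,p_t,x_t,z_t)$, which gives the following.

**Corollary 3.1.** *Under Assumptions 1–5, the conditional distribution of a market's demand function and marginal costs, given its observed $(s_t,p_t,x_t,z_t)$, is identified. So are the conditional distributions of its elasticities, diversion ratios, type shares, choice sets, and crossover rate.*

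The next theorem shows that neither Assumption 4(a) nor Assumption 5 can be weakened when choice sets are full.

**Theorem 2** (Exact order condition). *Consider the model with $\rho=0$ and $J_k=[J]$ for all $k$. Take a structure that satisfies Assumptions 1–3 and whose $\mu$ has a density bounded away from zero on some open ball. Among structures of this model that satisfy Assumptions 1–3 and have at most $K$ types, it is identified up to relabeling if and only if*

$$
KJ+K-1\le(R+1)J. \tag{8}
$$

*If (8) fails, a continuum of distributions with the same support generate the same data under the same coefficients.*

The proof is in Appendix B. The left side of (8) counts the demand shocks. The right side counts the $J$ shares and the $RJ$ directions in which $\tau$ can effectively be varied.

**Remark 3.2.** If $K\le d$, Assumption 5 holds on an open dense set of coefficients. If $K>d$, the exceptional coefficients have measure zero but are dense. For example, in the setting of Theorem 2 with price as the only attribute, $\alpha=(1,\sqrt2)$ gives identification for every $J$, and $\alpha=(1,2)$ for no $J$. An application should therefore seek at least as many varying attributes as types.

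## 4 Estimation

We observe $T$ independent and identically distributed markets. In each, the empirical shares $\hat s_t$ come from $N$ independent consumers with choice probabilities $s_t$. Write $\theta=(\gamma,\zeta,\kappa)$.

### 4.1 Algorithm

Let $\Theta$ be a set of coefficients and $S$ a set of states. Let $W_1$ be the Wasserstein distance of order one.

1. Form the empirical distributions $\hat P$ of $(\hat s_t,p_t,x_t,z_t)$ and $\hat Q$ of $(x_t,z_t)$.
2. For $\theta\in\Theta$ and a distribution $\mu$ on $S$, let $P(\theta,\mu,\hat Q)$ be the equilibrium distribution of $(s,p,x,z)$ when $(x,z,\eta)\sim\hat Q\otimes\mu$.
3. Choose $(\hat\theta,\hat\mu)$ to minimize $W_1\big(\hat P,P(\theta,\mu,\hat Q)\big)$, up to a tolerance that tends to zero.

For fixed $\theta$ and a finite grid of states, step 3 is a linear program.

### 4.2 Statistical properties

**Assumption 6** (Compactness). *$K$ is known and $(x_t,z_t)$ has compact support. The sets $\Theta$ and $S$ are compact and contain the true coefficients and states. Every $\theta\in\Theta$ has positive $\kappa$ and $\alpha_k$. Together with any distribution on $S$, it satisfies Assumptions 1 and 3 and the maintained version of Assumption 4.*

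**Theorem 3** (Consistency). *Suppose Assumption 6 holds and the true structure satisfies Assumptions 2 and 5. Let $J$ be fixed and let $N,T\to\infty$ at any relative rate. Then, up to relabeling, $\hat\theta\to_p\theta$ and $W_1(\hat\mu,\mu)\to_p0$.*

The proof is in Appendix C.

## 5 Extension

So far the taste vectors have been common to all markets. We now let each market draw its own. Let $\rho=0$ and $y_{kj}=e^{\xi_j}$ for all $k$ and $j$. This is the model of Berry et al. (1995) with a finite taste distribution that is unobserved and specific to the market. The state is

$$
\eta=(K,\pi,\gamma_1,\dots,\gamma_K,\xi,\omega),
$$

so the number of types is random as well.

**Assumption 7** (Market-specific tastes). *For some $B$, almost surely $2K\le J$; the numbers $\pi_k$, $\alpha_1$, and $\alpha_{k+1}-\alpha_k$ are at least $1/B$; and $\gamma_k$, $\xi$, and $\omega$ have norm at most $B$.*

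**Theorem 4.** *Under Assumptions 2, 3, and 7, the coefficients $(\zeta,\kappa)$ and the distribution of $\eta$ are identified.*

The proof is in Appendix D. This result needs no rational independence. Like Li (2025), it uses two products per type, but here every type considers every product.

## 6 Conclusion

In logit mixtures, the distribution of market-level heterogeneity can be identified even though no market's shocks can be recovered. Given bounded shocks, independent instruments, and regular Bertrand pricing, the benchmark model admits $(R+1)J$ demand shocks and no more. Rates of convergence, unbounded shocks, and unknown conduct remain open.

## A Identification of the state distribution

Given the price coefficients, we regard $\sigma$, $m$, and $w$ as functions of $(\tau,\eta)$, reading $\partial/\partial p_j$ as $-\sum_k\alpha_k\,\partial/\partial\log\tau_{kj}$. Write $Y=(\sigma,m+\omega)\in\mathbb R^{2J}$.

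The support of $\mu$ is compact, and each of its points satisfies the conditions in Assumption 1 and, when imposed, Assumption 4. If $\tau>0$ and $\eta$ is in the support, then $1+u_k$, $\sigma_j$, and $\det A$ are nonzero. So $Y$ and $w$ are analytic on a Euclidean neighborhood of $(\tau,\eta)$.

We use repeatedly that integrating a jointly analytic function over a compact set of states gives an analytic function of the other variables. To see this, cover the set by finitely many neighborhoods on which the power series converge uniformly. Tildes refer to the second structure.

### A.1 Markets with small shares

**Lemma A.1.** *Take a sequence of pairs $(\tau,\eta)$, where $\eta$ satisfies Assumption 1 with a fixed $B$ and $\tau\to0$ has nonzero complex entries. Suppose that, among the types considering each product $j$, there is a nonempty set $L_j$ of leading types such that:*

*(i) the types in $L_j$ have a common price coefficient $\alpha^{(j)}$;*

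*(ii) the numbers $\tau_{kj}$, $k\in L_j$, have a common argument;*

*(iii) $|\tau_{lj}|/\max_{k\in L_j}|\tau_{kj}|\to0$ for every other type $l$ considering $j$.*

*Then $Y$ and $w$ are eventually holomorphic at $\tau$, and*

$$
\frac{\sigma_j}{\sum_{k\in L_j}\pi_ky_{kj}\tau_{kj}}\to1,\qquad m_j-\frac1{\alpha^{(j)}}\to0,\qquad w\to1 .
$$

The states and the sets $L_j$ may vary along the sequence, so these limits are uniform over the support.

*Proof.* Using the principal branch of $(1+u_k)^\rho$, we have $\Pi_kq_{kj}=\pi_ky_{kj}\tau_{kj}(1+o(1))$. The leading terms cannot cancel by (ii), and they dominate the others by (iii). This gives the first limit. It also shows that $r_{kj}$ is bounded and tends to zero for $k\notin L_j$.

Let $\delta=\max_{k,\,j\ge1}|q_{kj}|$, and define

$$
\bar\alpha_j=\sum_kr_{kj}\alpha_k,\qquad \Sigma_j=\sum_kr_{kj}(\alpha_k-\bar\alpha_j)^2 .
$$

For $j\in J_k$, direct differentiation gives $\partial_{p_i}\log(\Pi_kq_{kj})=-\alpha_k\mathbb 1\{i=j\}+O(\delta)$. Hence $\partial_{p_i}\bar\alpha_j=-\Sigma_j\mathbb 1\{i=j\}+O(\delta)$. For $j\ge1$, both $\bar q_{kj}$ and its price derivatives are $O(\delta)$. So $A=\operatorname{diag}(\bar\alpha_j)+O(\delta)$, and the identity $\partial_{p_i}m=-A^{-1}(\partial_{p_i}A)m$ gives

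$$
m_j=1/\bar\alpha_j+O(\delta),\qquad \partial m/\partial p=\operatorname{diag}\big(\Sigma_j/\bar\alpha_j^2\big)+O(\delta). \tag{9}
$$

By (i), $\bar\alpha_j-\alpha^{(j)}\to0$ and $\Sigma_j\to0$. This proves the other two limits and shows that no denominator vanishes. □

*Proof of Remark 3.1.* For $\tau>0$, the vector $(r_{kj})_k$ is a probability vector, so (9) holds for small $\delta$ without any leading types. Let $\ell=\max_k\alpha_k/\min_k\alpha_k$. From $\Sigma_j\le(\max_k\alpha_k-\bar\alpha_j)(\bar\alpha_j-\min_k\alpha_k)$ we get

$$
\Sigma_j/\bar\alpha_j^2\le(\ell-1)^2/(4\ell)<1 .
$$

Every solution of (5) has $p\ge c$, and $1-q_{k0}$ falls as prices rise. So, below the threshold, $\|\partial m/\partial p\|_\infty$ is bounded by a constant less than one on $\{p\ge c\}$. The map $p\mapsto c+m$ is then a contraction of that set, and $w\neq0$. Raising $z$ preserves these bounds. □

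### A.2 From equilibrium data to a weighted experiment

**Lemma A.2.** *If two structures satisfy Assumptions 1–3 and generate the same data, then $(\zeta,\kappa)=(\tilde\zeta,\tilde\kappa)$. Moreover, for every polynomial $\phi$ and every $X\in\mathbb R^{Jd}$,*

$$
\int\phi(Y)\,w\,d\mu=\int\phi(\tilde Y)\,\tilde w\,d\tilde\mu . \tag{10}
$$

*Proof. Step 1: continuation in $z$.* Take an open box $\mathcal X\times\mathcal Z$ in the support of $(x,z)$, a point $z^0\in\mathcal Z$, and the orthant $O=\{z>z^0\}$. Let $(s^*,p^*)(x,z,\eta)$ denote the equilibrium. By Assumption 3 and the analytic implicit function theorem, it agrees with an analytic function near each point of $\mathcal X\times O\times\operatorname{supp}\mu$. Its moments under $\mu$ are therefore analytic on $\mathcal X\times O$.

By Assumption 2, the moments of the two structures agree on a dense subset of $\mathcal X\times(\mathcal Z\cap O)$. Hence they agree on $\mathcal X\times O$. For given $(x,z)$ the equilibrium is bounded, so it has the same distribution under both structures.

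*Step 2: cost coefficients.* Fix $x\in\mathcal X$. As $\min_jp_j\to\infty$, Lemma A.1 applies, with $L_j$ the least price-sensitive types considering $j$. Since $p^*\ge c$, taking $z=M\mathbf 1$ and $M\to\infty$ gives

$$
\int p_j^*\,d\mu=\kappa M+x_j^\top\zeta+\int\big(\omega_j+1/\alpha^{(j)}\big)d\mu+o(1).
$$

The last integral does not depend on $x$. So $\kappa$ and $\zeta$ are the same in both structures.

*Step 3: change of variables.* Let $x\zeta=(x_j^\top\zeta)_j$ and

$$
Z(p,\eta)=(p-x\zeta-m-\omega)/\kappa .
$$

This is the shifter at which $p$ solves (5). By Lemma A.1 there is an orthant $O'=\{p>\bar p\mathbf 1\}$ on which $w>0$ and $Z\in O$ for all states of both structures. By Assumption 3, $Z(\cdot,\eta)$ maps $O'$ bijectively onto $\{z\in O:p^*\in O'\}$. Its Jacobian determinant is $w/\kappa^J$. For continuous $f$ with compact support in $O'$, Fubini's theorem gives

$$
\kappa^J\int_O\int f(p^*)\,\phi(s^*,p^*-x\zeta-\kappa z)\,d\mu\,dz=\int_{O'}f(p)\int\phi(Y)\,w\,d\mu\,dp .
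$$

The left side is the same for both structures by Steps 1 and 2. Hence (10) holds on $\mathcal X\times O'$. Both sides of (10) are analytic in $X$, so it holds everywhere. □

### A.3 Varying each type's attributes separately

Let $\Lambda$ be the additive group generated by all the $\gamma_k$ and $\tilde\gamma_l$. It is finitely generated and torsion free, so it has a basis $e_1,\dots,e_Q$ over $\mathbb Z$. Let $n_k,\tilde n_l\in\mathbb Z^Q$ be the coordinates of $\gamma_k,\tilde\gamma_l$.

**Lemma A.3.** *In the setting of Lemma A.2, identity (10) holds at*

$$
\tau_{kj}=\exp(n_k^\top V_j),\qquad\tilde\tau_{lj}=\exp(\tilde n_l^\top V_j)
$$

*for all $V_1,\dots,V_J\in\mathbb R^Q$.*

*Proof.* Let $\Delta(V)$ be the difference of the two sides. It is analytic on $\mathbb R^{QJ}$. By Lemma A.2, it vanishes whenever $V_j=(X_j^\top e_1,\dots,X_j^\top e_Q)$ for all $j$.

Choose $b\in\mathbb R^d$ whose inner product is negative with every $\gamma_k$ and $\tilde\gamma_l$, and nonzero with every nonzero element of $\Lambda$. The first requirement defines an open set containing the price direction, and the second removes a null set. The vector $\vartheta=(b^\top e_1,\dots,b^\top e_Q)$ then has rationally independent coordinates.

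Consider the tube

$$
\mathcal T_M=\{V\in\mathbb C^{QJ}:\|\operatorname{Re}V_j-M\vartheta\|_\infty<1\text{ for all }j\}.
$$

Among the types considering $j$, those that maximize $b^\top\gamma_k$ have the same taste vector, and hence the same $\tau_{kj}$. They are leading types on $\mathcal T_M$ as $M\to\infty$. By Lemma A.1, for a large fixed $M$ the integrands in (10) are holomorphic and uniformly bounded on $\mathcal T_M$. So $\Delta$ is holomorphic there. It has period $2\pi i$ in each coordinate, because $\tau$ and $\tilde\tau$ do.

For small real $h_j$, the choice $X_j=(M+h_j)b$ shows that $\Delta$ vanishes at $V_j=(M+h_j)\vartheta$. By the identity theorem, it also vanishes for all purely imaginary $h_j$. By Kronecker's theorem, a line whose direction has rationally independent coordinates is dense in the torus $(\mathbb R/2\pi\mathbb Z)^Q$. Hence $\Delta$ vanishes whenever $\operatorname{Re}V_j=M\vartheta$ for all $j$. It therefore vanishes on $\mathcal T_M$, and then on $\mathbb R^{QJ}$ by analyticity. □

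### A.4 Number of types and taste vectors

**Lemma A.4.** *Under the hypotheses of Theorem 1, $K=\tilde K$ and, after relabeling, $\gamma=\tilde\gamma$. Moreover,*

$$
\int\phi(Y)\,w\,d(\mu-\tilde\mu)=0\quad\text{for all polynomials }\phi\text{ and all }\tau\in(0,\infty)^{K\times J}. \tag{11}
$$

*Proof.* Let the first structure satisfy Assumption 5. For $\chi\in\mathbb R^Q$, define

$$
h(\chi)=\max_kn_k^\top\chi,\qquad\tilde h(\chi)=\max_l\tilde n_l^\top\chi .
$$

The open convex sets $\mathcal N=\{h<0\}$ and $\tilde{\mathcal N}=\{\tilde h<0\}$ both contain $\vartheta$.

Take $\chi\in\mathcal N\cap\tilde{\mathcal N}$ with rationally independent coordinates. Apply Lemma A.3 with $\phi(Y)=\sum_{j\ge1}\sigma_j$ and $V_j=M\chi$, and let $M\to\infty$. The leading types for product $j$ are those that maximize $n_k^\top\chi$ among the types considering it. Every type considers some product, so Lemma A.1 shows that the two sides of (10) are $\asymp e^{Mh(\chi)}$ and $\asymp e^{M\tilde h(\chi)}$. Thus $h(\chi)=\tilde h(\chi)$, and by continuity $h=\tilde h$ on $\mathcal N\cap\tilde{\mathcal N}$.

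This equality makes $\mathcal N\cap\tilde{\mathcal N}$ closed in $\mathcal N$. It is also open and nonempty, so it equals $\mathcal N$.

By Assumption 5, $n_1,\dots,n_K$ are linearly independent. So for each $k$ there is a nonempty open subset of $\mathcal N$ on which $\tilde h(\chi)=h(\chi)=n_k^\top\chi$. Finitely many hyperplanes cannot cover an open set, so $n_k=\tilde n_l$ for some $l$. Hence every $\gamma_k$ is one of the $\tilde\gamma_l$. If $\tilde K\le K$, the two lists coincide. If the second structure satisfies Assumption 5, they coincide by symmetry.

The two structures now have the same functions $Y$ and $w$. Taking $\gamma_1,\dots,\gamma_K$ as the basis of $\Lambda$ in Lemma A.3 gives (11). □

### A.5 Shares and slopes determine the state: Proof of Theorem 1

Let $S=\operatorname{supp}\mu\cup\operatorname{supp}\tilde\mu$. By (4), the slopes of the total inside share are

$$
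D_{kj}=\frac{\partial(1-\sigma_0)}{\partial\log\tau_{kj}}=\Pi_kq_{kj}\bar q_{k0}.
$$

Write $D_k=\sum_jD_{kj}$.

**Lemma A.5.** *Let $a_{kj}$, for $k\in[K]$ and $j\in[J]$, be distinct powers of $3$, and put $\tau_{kj}=\epsilon^{a_{kj}}$. For small $\epsilon>0$, we have $w\ne0$ on $S$, and $\eta\mapsto(D,Y)$ embeds $S$.*

*Proof.* Each product has a single leading type as $\epsilon\to0$, so $w\to1$ by Lemma A.1.

It suffices to recover $(\pi,y,\rho)$ from $(D,\sigma)$, both globally and to first order, since $m+\omega$ then gives $\omega$. The zeros of $D$ reveal the choice sets. With $a_k=\min_{j\in J_k}a_{kj}$, we have

$$
D_{kj}\asymp\epsilon^{a_{kj}}\ \ (j\in J_k),\qquad u_k\asymp D_k\asymp\epsilon^{a_k}.
$$

*Version (a).* Since $\rho=0$, we have $D_{kj}=\pi_ky_{kj}\tau_{kj}/(1+u_k)^2$. Therefore

$$
\sigma_j=\sum_kD_{kj}(1+u_k)\ \ (j\ge1),\qquad\sigma_0=\sum_kD_k(1+1/u_k). \tag{12}
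$$

Suppose two states have the same $(D,\sigma)$, with vectors $u$ and $u'$. Subtracting their equations (12) gives $(u-u')^\top E=0$. Here $E$ is the $K\times(J+1)$ matrix with

$$
E_{kj}=D_{kj}\ \ (j\ge1),\qquad E_{k0}=\frac{D_k}{u_ku_k'}\asymp\epsilon^{-a_k}.
$$

Expand the minor of $E$ on the columns $j_1,\dots,j_K$ of Assumption 4. At least one term is nonzero. Each nonzero term has absolute value $\asymp\epsilon^e$, where $e$ is a signed sum of $K$ distinct powers of $3$, one from each row. Balanced ternary expansions are unique, so $e$ determines the column used in each row. The term with the smallest exponent therefore dominates. There are finitely many patterns of choice sets, so for small $\epsilon$ the matrix $E$ has rank $K$ for all such pairs of states.

Thus $u=u'$. The formulas

$$
\pi_k=D_k(1+u_k)^2/u_k,\qquad y_{kj}=u_kD_{kj}/(D_k\tau_{kj}) \tag{13}
$$

now give injectivity. If a tangent vector has $dD=0$ and $d\sigma=0$, differentiating (12) gives $du^\top E=0$ with $u'=u$. Hence $du=0$, and (13) gives $d\pi=0$ and $dy=0$.

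*Version (b).* The matching now uses only inside goods, so the same determinant argument shows that $D$ has rank $K$. The linear system $\sigma_j=\sum_kD_{kj}/\bar q_{k0}$, $j\ge1$, therefore determines every $\bar q_{k0}$. This in turn determines

$$
I_k=\frac{D_k}{\bar q_{k0}}=\Pi_k(1-q_{k0}),\qquad f_k=\frac{1-\bar q_{k0}}{1-\sigma_0}=\rho+(1-\rho)\frac{1-q_{k0}}{1-\sigma_0}>\rho .
$$

For $a<\min_kf_k$, define

$$
\Phi(a)=(1-a)\sum_kI_k\frac{1-f_k}{f_k-a}=\sum_kI_k(1-f_k)+\sum_kI_k\frac{(1-f_k)^2}{f_k-a}.
$$

Since $\sum_k\Pi_k=1$ and $\sum_kI_k=1-\sigma_0$,

$$
\Phi(\rho)=(1-\rho)\sum_kI_k\Big(\frac{1-\sigma_0}{1-q_{k0}}-1\Big)=0 .
$$

The $u_k$ have different orders in $\epsilon$ and $K\ge2$, so the $q_{k0}$ are not all equal. Hence some $f_k\ne1$, and $\Phi'>0$. Thus $\rho$ is the unique zero of $\Phi$.

Given $\rho$, we obtain $q_{k0}$ from $f_k$, and then

$$
\Pi_k=\frac{I_k}{1-q_{k0}},\qquad y_{kj}=\frac{D_{kj}}{\Pi_k\bar q_{k0}q_{k0}\tau_{kj}},\qquad\pi_k\propto\Pi_kq_{k0}^{\rho}.
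$$

This proves injectivity. Each step is locally smooth, using the implicit function theorem for $\rho$. So the map has a smooth local left inverse, and its derivative is injective. □

*Proof of Theorem 1.* Lemmas A.2 and A.4 identify $K$, $\gamma$, $\zeta$, and $\kappa$. Let $v=(\log\tau,\lambda)$ with $\lambda\in\mathbb R^{2J}$, and put $g(v,\eta)=\lambda^\top Y(\tau,\eta)$. Let $v^0$ correspond to the matrix $\tau$ of Lemma A.5 and $\lambda=(\mathbf 1,0)$. Then $\nabla_vg(v^0,\eta)=(D,Y)$, which embeds $S$, and $w\ne0$ on $S$. By (11), $\int g^nw\,d(\mu-\tilde\mu)=0$ for all $v$ and all integers $n\ge0$. Lemma E.2 gives $\mu=\tilde\mu$. □

## B The order condition: Proof of Theorem 2

We have $1\le R\le K$, so (8) holds exactly when $R=K$ and $J\ge K-1$. In that case the structure satisfies Assumption 5, and every structure of the model with at most $K$ types satisfies Assumption 4(a). Theorem 1 gives identification.

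Now suppose (8) fails. The state has dimension $L=KJ+K-1+J$, so $L>RJ+2J$.

*Step 1: a differential operator.* We construct a nonzero operator $\mathcal L=\sum_{\mathbf a}C_{\mathbf a}(\eta)\partial_\eta^{\mathbf a}$ with polynomial coefficients such that

$$
\mathcal L\big[\phi(Y)\,w\big]=0\quad\text{for all }X\text{ and all smooth }\phi. \tag{14}
$$

Since $\rho=0$, the functions $Y$ and $w$ are rational in $(\tau,\eta)$. They have a common denominator $H$ that does not vanish when $\tau$, $\pi$, and $y$ are positive. For multi-indices with $|\mathbf a|\le n$, the chain rule gives

$$
\partial_\eta^{\mathbf a}[\phi(Y)w]=H^{-(2n+1)}\sum_{|\mathbf b|\le n}(\partial^{\mathbf b}\phi)(Y)\,P_{\mathbf a\mathbf b}(\tau,\eta),
$$

where the $P_{\mathbf a\mathbf b}$ are polynomials of degree $O(n)$. Indeed, each term contains at most $n+1$ factors from $(Y,w)$, carrying at most $n$ derivatives in total.

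Let $e_1,\dots,e_R$ be a basis of the group generated by the $\gamma_k$. Each $\tau_{kj}$ is a Laurent monomial in the $RJ$ variables $\exp(X_j^\top e_i)$. After this substitution, the $P_{\mathbf a\mathbf b}$ together involve $O(n^{RJ})$ Laurent monomials.

Require the coefficient of every such monomial in $\sum_{\mathbf a}C_{\mathbf a}P_{\mathbf a\mathbf b}$ to vanish, for each of the $O(n^{2J})$ indices $\mathbf b$. This gives $O(n^{RJ+2J})$ homogeneous linear equations over the field of rational functions of $\eta$. There are $\binom{n+L}{L}\ge n^L/L!$ unknowns $C_{\mathbf a}$. For large $n$ there is a nonzero solution, and clearing denominators gives (14).

*Step 2: a perturbation.* The formal adjoint $\mathcal L^*$ is nonzero and has polynomial coefficients. So there is a smooth $\chi$, compactly supported in the ball of the theorem, with $f=\mathcal L^*\chi\not\equiv0$. Integrating (14) by parts gives

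$$
\int\phi(Y)\,w\,f\,d\eta=0\quad\text{for all }X\text{ and all smooth }\phi. \tag{15}
$$

*Step 3: observational equivalence.* Fix any $(x,z^0)$ in the support and let $O=\{z>z^0\}$. For $\eta$ in the ball, Assumption 3 implies that the map $Z(\cdot,\eta)$ of Lemma A.2 is a bijection from $\{p:Z(p,\eta)\in O\}$ onto $O$. The equilibrium value of $w$ is continuous and nonzero on $O$, and it tends to one at high costs. So it is positive on $O$.

For smooth $\psi$ and smooth $h$ compactly supported in $O$, it follows that

$$
\kappa^J\int h(z)\int\psi(s^*,p^*)\,f\,d\eta\,dz=\int\!\!\int h(Z)\,\psi(\sigma,p)\,w\,f\,d\eta\,dp=0 .
$$

The last equality is (15), because for fixed $X$ the product $h(Z)\psi(\sigma,p)$ is a smooth function of $Y$. Hence $\int\psi(s^*,p^*)f\,d\eta=0$ on $O$, and by continuity at $z^0$. Taking $\psi=1$ shows that $\int f\,d\eta=0$.

For all small $\epsilon$, the measure $\mu+\epsilon f\,d\eta$ is therefore a probability distribution with the same support as $\mu$, and it generates the same data. These distributions are distinct, and only finitely many can be relabelings of $\mu$. □

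## C Consistency: Proof of Theorem 3

Let $P_0$ and $Q_0$ be the true distributions of $(s,p,x,z)$ and $(x,z)$. By Assumption 6 and the implicit function theorem, the equilibrium is continuous on the compact set of $(\theta,x,z,\eta)$. So $P(\theta,\mu,Q)$ is continuous in $W_1$ on a compact domain, and hence uniformly continuous. Since $W_1(\hat Q,Q_0)\to_p0$,

$$
\delta_T=\sup_{\theta,\mu}W_1\big(P(\theta,\mu,\hat Q),P(\theta,\mu,Q_0)\big)\to_p0 .
$$

Also $\mathbb E\|\hat s_t-s_t\|_2\le N^{-1/2}$, so $W_1(\hat P,P_0)\to_p0$. The triangle inequality and the definition of the estimator give

$$
W_1\big(P(\hat\theta,\hat\mu,Q_0),P_0\big)\le2W_1(\hat P,P_0)+2\delta_T+o(1)\to_p0 .
$$

By Theorem 1, including its last sentence, the continuous function $(\theta,\mu)\mapsto W_1(P(\theta,\mu,Q_0),P_0)$ vanishes only at relabelings of the truth. By compactness, it is bounded away from zero outside any neighborhood of them. □

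## D Market-specific tastes: Proof of Theorem 4

The proofs of Lemmas A.1 and A.2 apply with $L_j=\{1\}$, because the coefficients are bounded and $\alpha_k-\alpha_1\ge1/B$ for $k>1$. So two structures with the same data have the same $(\zeta,\kappa)$ and satisfy $\int\phi(Y)w\,d(\mu-\tilde\mu)=0$ for all $X$. By the Weierstrass theorem, this extends to every $\phi$ that is continuous on the range of $Y$.

Let $S$ be the union of the two supports. It lies in a finite disjoint union of Euclidean spaces, one for each $K$. Take $v=(X,\lambda,\lambda')$ and

$$
g=\sum_{j\in[J]}\lambda_j\log\sigma_j+\lambda'^\top(m+\omega).
$$

Define $v^0$ by

$$
x=0,\qquad p_j=\bar p+\epsilon j,\qquad\lambda_j=(-1)^j\binom{J-1}{j-1},\qquad\lambda'=0 .
$$

By Lemma A.1, we can fix $\bar p$ so large that $w\ne0$ on $S$ for all $\epsilon\ge0$. By Lemma E.2, it remains to show that $\nabla_vg(v^0,\cdot)$ embeds $S$ for small $\epsilon>0$.

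*Step 1: the limit of the gradient.* Let

$$
C=\sum_k\pi_kq_{k0}e^{-\alpha_k\bar p},\qquad W_k=\pi_kq_{k0}e^{-\alpha_k\bar p}/C,
$$

and define

$$
F(h)=\sum_kW_ke^{-\alpha_kh},\qquad\Gamma(h)=\frac{\sum_kW_ke^{-\alpha_kh}\gamma_k}{F(h)}.
$$

Then $r_{ki}=W_ke^{-\alpha_k\epsilon i}/F(\epsilon i)$. By (4),

$$
\frac{\partial g}{\partial X_j}=\lambda_j\Gamma(\epsilon j)-\sum_kq_{kj}\gamma_k\sum_i\lambda_ir_{ki}.
$$

Up to sign, the inner sum is a finite difference of order $J-1$ with step $\epsilon$ of a smooth function. So it is $O(\epsilon^{J-1})$, and so are its derivatives in $\eta$.

For $n\le J-2$, take the $n$th difference in $j$ of $\lambda_j^{-1}\partial g/\partial X_j$ and divide it by $\epsilon^n$. As $\epsilon\to0$, the result converges to $\Gamma^{(n)}(0)$ in $C^1$ near $S$. Thus a linear image of $\nabla_vg$ converges in $C^1$ to

$$
\Psi(\eta)=\big(\log\sigma,\ m+\omega,\ \Gamma(0),\dots,\Gamma^{(J-2)}(0)\big)\Big|_{\epsilon=0}.
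$$

By Lemma E.1, it suffices to show that $\Psi$ embeds $S$.

*Step 2: the limit embeds $S$.* The last coordinate of $\Gamma$ is $F'/F$, and $F(0)=1$. So $\Psi$ determines the derivatives of $F$ at zero up to order $J-1$, and those of $F\Gamma$ up to order $J-2$, through polynomial formulas that do not involve $K$. It therefore determines

$$
\sum_kW_k\alpha_k^n\ \ (0\le n\le J-1),\qquad\sum_kW_k\beta_k\alpha_k^n\ \ (0\le n\le J-2).
$$

The difference of two measures with at most $J/2$ atoms each has at most $J$ atoms. By the Vandermonde determinant, the first family of moments determines $K$, $W$, and $\alpha$.

If a tangent vector annihilates that family, then $\sum_k[P(\alpha_k)\,dW_k+W_kP'(\alpha_k)\,d\alpha_k]=0$ for all polynomials $P$ of degree below $2K$. Hermite interpolation gives $dW=0$ and $d\alpha=0$.

Since $K-1\le J-2$, the second family determines $\beta$ through a Vandermonde system. Finally, at $\epsilon=0$,

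$$
C=\frac{\sigma_0}{\sum_kW_ke^{\alpha_k\bar p}},\qquad e^{\xi_j}=\frac{\sigma_j}{C},\qquad\pi_k=\frac{CW_ke^{\alpha_k\bar p}}{q_{k0}},
$$

where $q_{k0}$ is a function of $\xi$ and $\alpha_k$. Then $m+\omega$ gives $\omega$. All these steps are smooth, so $\Psi$ embeds $S$. □

## E Tools from analysis

In this appendix $S$ is a compact subset of a finite disjoint union of Euclidean spaces.

**Lemma E.1.** *If $F$ embeds $S$ and $F_n\to F$ in $C^1$ on a neighborhood of $S$, then $F_n$ embeds $S$ for large $n$.*

*Proof.* Injectivity of the derivative persists by compactness. Suppose $F_n(\eta_n)=F_n(\eta_n')$ with $\eta_n\ne\eta_n'$ for infinitely many $n$. Since $F$ is injective, along a subsequence both points converge to the same $\eta$. By the mean value inequality, any limit of $(\eta_n-\eta_n')/\|\eta_n-\eta_n'\|$ lies in the kernel of the derivative of $F$ at $\eta$. This is a contradiction. □

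The next lemma is a version for measures of the uniqueness theorem for analytic Radon transforms in Mazzucchelli et al. (2023, Theorem 1.8). Its embedding hypothesis corresponds to the Bolker condition of that literature. We give a direct proof, which combines a moment argument in the spirit of Strichartz (1982) with Ovsyannikov's estimate (Trèves, 1968).

**Lemma E.2.** *Let $v^0\in\mathbb R^e$, and let $g(v,\eta)$ and $w(v,\eta)$ be real-valued and analytic near $\{v^0\}\times S$. Suppose $w(v^0,\cdot)$ has no zero on $S$ and $\nabla_vg(v^0,\cdot)$ embeds $S$. Let $\nu$ be a finite signed measure on $S$ such that*

$$
\int g(v,\eta)^n\,w(v,\eta)\,d\nu(\eta)=0
$$

*for all integers $n\ge0$ and all $v$ near $v^0$. Then $\nu=0$.*

*Proof.* Suppose $\nu\ne0$, and replace $S$ by the support of $\nu$. By Lemma E.1, the hypotheses hold at every $v$ in a closed ball $U$ around $v^0$. By the Weierstrass theorem, $\int\phi(g)w\,d\nu=0$ for all continuous $\phi$ and all $v\in U$.

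*Step 1: localization.* For large $a$, the function $g-a\|v-v^0\|^2$ attains its maximum over $U\times S$ at a point $(v^*,\eta^*)$ with $v^*$ interior to $U$. Put

$$
G=g-a\|v-v^0\|^2-\|v-v^*\|^2-\text{constant},
$$

with the constant chosen so that $\max G=0$. Any maximizer of $G$ has $v=v^*$ and $\nabla_vg(v^*,\eta)=2a(v^*-v^0)$. By injectivity, $(v^*,\eta^*)$ is the only one. So the compact sets $E_\epsilon=\{G\ge-\epsilon\}\subset U\times S$ shrink to this point as $\epsilon\to0$.

Translate so that $v^*=0$, and let $b=\nabla_vG$, which vanishes at $(0,\eta^*)$. The map $(v,\eta)\mapsto(v,b)$ has an injective derivative there, so it has an analytic local left inverse. Hence, near $(0,\eta^*)$,

$$
\partial_{v_i}b_l=H_{il}(v,b),\qquad\partial_{v_i}w=h_i(v,b)\,w,
$$

for convergent power series $H_{il}$ and $h_i$.

*Step 2: an operator on power series.* For a power series $F(v,b)$, let $\|F\|_\varrho$ be the sum of the absolute values of its terms when every variable equals $\varrho$. This norm is submultiplicative. Each first partial derivative satisfies $\|\partial F\|_{\varrho'}\le\|F\|_\varrho/(\varrho-\varrho')$ for $\varrho'<\varrho$. Fix $r>0$ such that all $\|H_{il}\|_{2r}$ and $\|h_i\|_{2r}$ are finite.

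Write $F=F(v,0)+\sum_ib_iF_i$, assigning each monomial that contains a $b$-variable to the first one it contains. Then $\sum_i\|F_i\|_\varrho\le\|F\|_\varrho/\varrho$. Define

$$
\mathcal DF=-\sum_i\Big(\partial_{v_i}F_i+\sum_lH_{il}\,\partial_{b_l}F_i+h_iF_i\Big).
$$

For some constant $C$, we have $\|\mathcal DF\|_{\varrho'}\le C\|F\|_\varrho/(\varrho-\varrho')$ whenever $r\le\varrho'<\varrho\le2r$. Splitting $[r,2r]$ into $n$ equal steps gives

$$
\|\mathcal D^nF\|_r\le(Cn/r)^n\,\|F\|_{2r}. \tag{16}
$$

*Step 3: integration by parts.* Choose $\epsilon<r/(3C)$ so small that on $E_\epsilon$ the formulas of Step 1 hold, $v$ is interior to $U$, and all coordinates of $(v,b)$ are below $r$ in absolute value. For $n\ge1$, define

$$
I_n(F)=\iint_{E_\epsilon}\frac{(G+\epsilon)^n}{n!}\,F(v,b)\,w\,dv\,d\nu .
$$

For fixed $v$, the positive part $(G+\epsilon)_+^n$ is a continuous function of $g$. Integrating first in $\eta$ therefore gives $I_n(F(v,0))=0$. Next,

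$$
\frac{(G+\epsilon)_+^n}{n!}\,b_i=\partial_{v_i}\frac{(G+\epsilon)_+^{n+1}}{(n+1)!}.
$$

For each fixed $\eta$ we may integrate by parts in $v_i$, with no boundary term. This gives $I_n(F)=I_{n+1}(\mathcal DF)$.

For a polynomial $F$, iterate this identity and use (16) and $n^n\le3^nn!$. For a constant $C'$ independent of $n$,

$$
|I_1(F)|=|I_{n+1}(\mathcal D^nF)|\le C'\frac{\epsilon^{n+1}}{(n+1)!}\Big(\frac{Cn}{r}\Big)^n\le C'\epsilon\Big(\frac{3C\epsilon}{r}\Big)^n\longrightarrow0 .
$$

So $I_1(F)=0$ for every polynomial $F$.

Polynomials in $(v,b)$ separate the points of $E_\epsilon$. By the Stone–Weierstrass theorem, the measure $(G+\epsilon)\,w\,dv\,d\nu$ vanishes on $E_\epsilon$. Its density is nonzero near $(0,\eta^*)$, so $\nu$ vanishes near $\eta^*$. This contradicts $\eta^*\in\operatorname{supp}\nu$. □
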